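\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1:}}
\newcommand{\epf}{\hfill$\blacksquare$\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Continuous Time-Invariant Protocols that Stabilize All Rigid Formations are Robust at None}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{formation protocol} is a rule which assigns a control law to each mobile agent from local information alone. The standard gradient protocol is known to set a rigid formation rotating when neighbors disagree slightly about their target distances, and it has been asked whether a different law can prevent this. We study all continuous, time-invariant, finite-dimensional laws which use no communication and no preferred coordinate frame, in any dimension $k\ge2$. They may be nonlinear, dynamic, non-identical and non-differentiable. Suppose a protocol of this kind locally asymptotically stabilizes every infinitesimally rigid formation, internal states included and locally uniformly in the target. We show that every such formation then has a perpetual rigid motion under some arbitrarily small mismatch. If the laws are continuously differentiable and the stability is exponential, almost every small mismatch makes all nearby trajectories rotate. Behind the impossibility is a structure theorem which also applies to laws designed centrally for one formation. If such laws are stabilizing and admit no mismatch-induced rigid motion, then there is a unique minimal set of agents which prevents that motion, and it has at most $k(k+1)/2$ members, however large the formation is. The bound is attained.
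\end{abstract}

\section{Introduction}

A group of mobile agents can hold a shape by regulating the distances along the edges of a rigid graph. The gradient law of Krick, Broucke and Francis \cite{krick} does this without any global planning. Each agent applies the same formula to its own measurements, and every infinitesimally rigid target is locally stabilized. Mou, Morse, Belabbas, Sun and Anderson \cite{mou} found that this law is fragile. When the two agents on an edge use slightly different values for its length, a planar formation typically rotates forever. They asked whether the control law could be modified so as to remove the motion. They also reported that delays and dead zones did not help in simulations, and conjectured that more elaborate agent models would behave in the same way.

The phenomenon has since been established in three dimensions \cite{sun} and for second-order agents \cite{taming}, and several remedies are known. The law in \cite{toward} handles triangles, and minimally rigid formations with one mismatch. The estimators of \cite{gdm15} work when the estimating agents are chosen so that a certain matrix, which depends on the whole formation, is Hurwitz. The most general treatment is that of Garc\'{\i}a de Marina \cite{gdm26}. It gives a rank test for the absence of motion under smooth memoryless laws which are linear in the errors, and a rule for choosing estimating agents. It also shows that estimators driven by the agents' velocities always stop a formation. An estimator of the latter kind stops adapting when the agents stop, whether or not their shape is correct. These results leave open whether any law can have all three of the properties one wants: it needs no global planning, it restores the target shape, and it does not move under mismatch.

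The aim of this paper is to show that no continuous, time-invariant, finite-dimensional law without communication or a preferred frame has all three. Restoring the target is taken to mean local asymptotic stability, locally uniform in the target, of a state in which each agent's internal variables have rest values determined by its own measurements.

We first prove that any collection of such laws which stabilizes a formation in $\R^k$, and admits no mismatch-induced rigid motion, singles out between $1$ and $k(k+1)/2$ agents. We call them leaders. Each leader is indispensable for stopping the formation, and every other agent can be led by small errors into every sufficiently slow rigid motion. A local rule cannot make such a selection, since it would make it twice in a formation containing two copies of the original. The proof uses no linearization. It has a version for laws which hold a shape only approximately, and this covers dead zones. For differentiable, exponentially stabilizing protocols we recover the generic rotation found in \cite{mou}, which confirms the conjecture on agent models within that class.

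Several of the ingredients have precedents. In directed formations, where each edge is assigned to one agent, a count of leaders' degrees of freedom is part of the theory of persistence \cite{hendrickx,yu}. The rank test of \cite{gdm26} can be read as the case of our structure theorem in which the laws are smooth, memoryless, linear in the errors and exponentially stabilizing. Topological degree is a classical source of obstructions to stabilization \cite{kz,brockett,coron}. Our use of the diagonal map is borrowed from Lusternik--Schnirelmann theory, and the joining of networks which agents cannot tell apart goes back to Angluin \cite{angluin}. Limitations of other kinds are known for the decentralized design of a four-agent directed formation \cite{belabbas} and for the internal stability of linear diffusive couplings \cite{barkai}.

\subsection{Organization}

In \S\ref{rig} we recall what is needed from rigidity theory. In \S\ref{model} we define laws, designs and protocols, and say what it means for them to be stabilizing and robust. In \S\ref{shape} we factor out rigid motions and compute the degree of a map in which the agents' positions are frozen and their target distances vary. Leaders are the subject of \S\ref{lead}: Theorem \ref{leaders} is the structure theorem and Theorem \ref{appoint} is its converse.

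Protocols are analyzed in \S\ref{prot}. The main result is Theorem \ref{main}. Theorem \ref{generic} shows that, for formations with at least $k(k+3)/2$ agents, the obstruction remains when only generic targets have to be stabilized. Theorem \ref{smooth} establishes generic rotation in the differentiable case. Theorem \ref{mirror} is a complement, under different hypotheses, for laws with delays, discontinuities or clocks.

\subsection{Graph Rigidity}\label{rig}

Fix $k\ge2$ and put $\kappa=k(k+1)/2$. A prime denotes transposition. Let $\fG=SE(k)$ be the group generated by the rotations and translations of $\R^k$. Its Lie algebra $\fg$ has dimension $\kappa$ and consists of the pairs $a=(\Omega,v)$ with $\Omega$ skew-symmetric and $v\in\R^k$. The \emph{generator} $a$ gives the point $q\in\R^k$ the velocity $a\cdot q=\Omega q+v$.

Let $\G$ be a simple graph on $\mathbf n=\{1,\dots,n\}$, and write $\scr N_i$ for the set of neighbors of $i$. The \emph{rigidity matrix} $R(x)$ at $x=(x_1,\dots,x_n)\in\R^{kn}$ is half the Jacobian of the vector of squared edge lengths. In this paper a \emph{formation} is a pair $\{\G,y\}$ whose points affinely span $\R^k$, whose adjacent points are distinct, and which is \emph{infinitesimally rigid}, meaning that $\ker R(y)=\fg\cdot y$ \cite{asimow}. These are open conditions on $y$. Non-adjacent points may coincide. A formation is \emph{minimally rigid} if it has $kn-\kappa$ edges, or equivalently if the rows of $R(y)$ are independent. We use two facts.

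\begin{itemize}
\item[(R1)] A generator which vanishes at $k$ affinely independent points is zero. Any set of fewer than $k$ points lies in the zero set of a nonzero generator.
\item[(R2)] In a formation, the vectors $y_j-y_i$, $j\in\scr N_i$, span $\R^k$ for each $i$.
\end{itemize}
The first holds because the least rank of a nonzero skew-symmetric matrix is two. If the second failed, a nonzero velocity of point $i$ alone would lie in $\ker R(y)$. It would come from a nonzero generator vanishing at all the other points, contrary to (R1).

\section{Laws, Designs and Protocols}\label{model}

Agent $i$ has a position $x_i\in\R^k$ and an \emph{internal state} $\xi_i\in\R^{p_i}$, which collects its velocity, actuator states, filters, estimators and so on. The agent is \emph{memoryless} if $p_i=0$. It measures its \emph{view} $z_i(x)=(x_j-x_i)_{j\in\scr N_i}$, and it holds its own list $d_i=(d_{ij})_{j\in\scr N_i}$ of target distances. We do not assume that $d_{ij}=d_{ji}$. With $w_i=(x_i,\xi_i)$, the agent's closed-loop dynamics are
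\begin{equation}\label{agent}
\dot w_i=F_i(z_i,\xi_i,d_i).
\end{equation}
The agent's \emph{law} consists of the continuous map $F_i$, a continuous map $\eta_i(z_i)$ giving the intended rest value of $\xi_i$, and a continuous orthogonal representation $\rho_i$ of $SO(k)$ which says how $\xi_i$ changes with the frame. The absence of a preferred frame means that for every rotation $Q$,
\[
F_i(Qz_i,\rho_i(Q)\xi_i,d_i)=\begin{bmatrix}Q&0\\0&\rho_i(Q)\end{bmatrix}F_i(z_i,\xi_i,d_i),\qquad
\eta_i(Qz_i)=\rho_i(Q)\eta_i(z_i).
\]
For example, $\eta_i=0$ for a velocity or a mismatch estimate, and $\eta_i=z_i$ for a low-pass filter of the view.

A \emph{design} on $\G$ is any choice of one law for each agent. It may be made with full knowledge of the formation. Stacking the equations (\ref{agent}) gives the \emph{overall system}
\begin{equation}\label{overall}
\dot w=F(w,d),\qquad w=(x,\xi)\in\R^M,\quad M=kn+\textstyle\sum_ip_i .
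\end{equation}
The group $\fG$ acts on $\R^M$ by isometries and maps solutions to solutions. We write $a\cdot w$ for the velocity which $a\in\fg$ gives to $w$. Its $i$th block $a\cdot w_i$ depends only on $a$ and $w_i$. Solutions of (\ref{overall}) need not be unique, and stability statements refer to all of them.

For a formation $\{\G,y\}$, let $d(y)$ be given by $d_{ij}(y)=\|y_i-y_j\|$, and let $\bar w(y)=(y,\bar\xi)$ where $\bar\xi_i=\eta_i(z_i(y))$. We call $d-d(y)$ the \emph{mismatch} and measure it in the maximum norm $\|\cdot\|_\infty$.

A design \emph{stabilizes} $y$ if there are neighborhoods $\scr Y$ of $y$ and $\scr U$ of $\bar w(y)$ with the following property. For each $\tilde y\in\scr Y$, when $d=d(\tilde y)$, the orbit $\fG\bar w(\tilde y)$ consists of equilibria, is Lyapunov stable, and attracts every solution which starts in $\scr U$. This concerns only target distances on which the agents agree. Nearby targets are included so that a law cannot simply ignore $d_i$.

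If
\begin{equation}\label{steady}
F(w,d)=a\cdot w
\end{equation}
for some $a\in\fg$, then $e^{ta}w$ solves (\ref{overall}). We call this solution a \emph{steady motion}. When $a\ne0$ the formation moves rigidly forever. A design is \emph{robust} at $y$ if (\ref{steady}) implies $a=0$ for all $(w,d)$ in some neighborhood of $(\bar w(y),d(y))$. This is a weak requirement. It holds whenever, for every small mismatch, the agents' velocities tend to zero along all solutions starting near $\bar w(y)$. By continuity of $\bar w(\cdot)$ and $d(\cdot)$, the targets which a design stabilizes form an open set, and so do the targets at which it is robust.

Finally, a graph is \emph{marked} if each vertex carries a label from some fixed set, each edge is oriented, and each $\scr N_i$ is ordered. Labels can encode masses, gains or vehicle types. Orientations let the two ends of an edge play different parts, although both still sense each other. A \emph{protocol} is a rule which chooses an agent's law from its label and the ordered list of the orientations of its own edges. It produces a design on every marked graph. The gradient protocol
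\begin{equation}\label{grad}
\dot x_i=u_i,\qquad u_i=\sum_{j\in\scr N_i}(x_j-x_i)\big(\|x_j-x_i\|^2-d_{ij}^2\big),
\end{equation}
ignores the marking and stabilizes every formation.

\smallskip\noindent{\bf Triangle Example:}
Let $y$ be an equilateral triangle in the plane. With indices modulo $3$, put $q_i=x_{i+1}-x_i$ and $e_i=\|q_i\|^2-d_{i,i+1}^2$, and consider the familiar cyclic design $\dot x_i=q_ie_i$. Along its solutions
\[
\frac{d}{dt}\sum_ie_i^2=-2\sum_i\|q_ie_i-q_{i+1}e_{i+1}\|^2 .
\]
Near $y$ the right side is uniformly negative definite in $e$, so the design stabilizes $y$. We will see that it is also robust.

\section{Shape System}\label{shape}

Fix a formation $\{\G,y\}$ and a design. Let $\Sigma$ be the orthogonal complement of $\fg\cdot y$ in $\R^{kn}$. The action of $\fG$ on $\R^{kn}$ is proper and isometric, and only the identity fixes $y$. By the tubular neighborhood theorem there is therefore an $\epsilon_0>0$ such that $(\gamma,\sigma)\mapsto\gamma(y+\sigma)$ is a diffeomorphism from $\fG\times\{\sigma\in\Sigma:\|\sigma\|<\epsilon_0\}$ onto a neighborhood of $\fG y$. For $s=(\sigma,\xi)$ put $w_s=(y+\sigma,\xi)$, and let $\bar s=(0,\bar\xi)$.

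Each state whose position lies in this neighborhood has a unique expression $\gamma w_s$. The linear map $E(s):(\dot s,a)\mapsto\dot s+a\cdot w_s$ is an isomorphism onto $\R^M$. Hence there are unique continuous maps $h$ and $\alpha$ such that $F(w_s,d)=h(s,d)+\alpha(s,d)\cdot w_s$, and (\ref{overall}) becomes
\begin{equation}\label{red}
\dot s=h(s,d),\qquad\dot\gamma=\gamma\,\alpha(s,d).
\end{equation}
We call the first equation the \emph{shape system}. Note that
\begin{equation}\label{factor}
F(w_s,d)-a\cdot w_s=E(s)\big(h(s,d),\ \alpha(s,d)-a\big),
\end{equation}
so its equilibria correspond to steady motions.

\subsection{Holding a Shape}

Our arguments need less than exact stabilization. We say that a design \emph{holds $y$ to within $\delta$} if, for some positive $\epsilon<\epsilon_0$ with $\epsilon\le\delta/2$, the convex body
\[
\scr K=\{(\sigma,\xi):\ \|\sigma\|\le\epsilon,\ \|\xi_i-\bar\xi_i\|\le\delta\text{ for all }i\}
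\]
has the following two properties.
\begin{itemize}
\item[(H1)] There is a $T>0$ such that every maximal solution of $\dot s=h(s,d(y))$ starting in $\scr K$ exists on $[0,2T]$ and lies in the interior of $\scr K$ on $[T,2T]$.
\item[(H2)] If $\tau\in\Sigma$, $\|\tau\|\le\epsilon$, $s\in\scr K$ and $h(s,d(y+\tau))=0$, then $\alpha(s,d(y+\tau))=0$, $\|\sigma-\tau\|<\epsilon$, and $\|\xi_i-\bar\xi_i\|<\delta$ for all $i$.
\end{itemize}
Thus when the agents agree on a target, their steady motions in $\scr K$ are stationary and have shape error less than $\epsilon$. The error need not vanish, so dead zones are allowed.

\begin{lemma}\label{hold}
A design which stabilizes $y$ holds $y$ to within every sufficiently small $\delta>0$.
\end{lemma}
This lemma is proved in the appendix.

\subsection{Freezing the Positions}

The agents are coupled through their positions, whereas $\xi_i$ and $d_i$ are private to agent $i$. We now trade a change of position for the opposite change of target. For $s=(\sigma,\xi)\in\scr K$ and $a\in\fg$, define $\Psi=(\Psi_1,\dots,\Psi_n)$ by
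\begin{equation}\label{psi}
\Psi_i(s,a)=F_i\big(z_i(y),\xi_i,d_i(y-\sigma)\big)-a\cdot(y_i,\xi_i).
\end{equation}
Here every agent is exactly at its target position. The domain and the range of $\Psi$ both have dimension $M$.

\begin{proposition}\label{degree}
Suppose a design holds $y$ to within $\delta$. Then at each zero of $\Psi$, $a=0$ and $s$ is interior to $\scr K$. Moreover $\Psi$ has Brouwer degree $\pm1$ on $\scr K\times\scr D$ for every ball $\scr D\subset\fg$ centered at $0$.
\end{proposition}

The proof depends on the following form of a classical fact \cite{kz}. It is proved in the appendix, because we do not assume uniqueness of solutions.

\begin{lemma}\label{index}
If (H1) holds, then $h(\cdot,d(y))$ has no zero on $\partial\scr K$ and has degree $\pm1$ on $\scr K$.
\end{lemma}

\pf{Proposition \ref{degree}}
For $t\in[0,1]$ put $s_t=((1-t)\sigma,\xi)$ and
\[
\Psi^t(s,a)=F\big(w_{s_t},d(y-t\sigma)\big)-a\cdot w_{s_t},
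\]
so that $\Psi^1=\Psi$. Suppose $\Psi^t(s,a)=0$. By (\ref{factor}), (H2) applies to $s_t$ with $\tau=-t\sigma$. It gives $a=0$, $\|\xi_i-\bar\xi_i\|<\delta$ for all $i$, and
\[
\|\sigma\|=\|(1-t)\sigma-\tau\|<\epsilon .
\]
This proves the first assertion. It also shows that $\Psi$ and $\Psi^0$ have the same degree.

The map $\Psi^0$ is given by (\ref{factor}) with $d=d(y)$. Since $\scr K$ is convex and $E$ is invertible on it, $E(s)$ can be deformed to the constant $E(\bar s)$ without changing the zeros. Since $h=0$ implies $\alpha=0$, the homotopy $(h,\theta\alpha-a)$, $\theta\in[0,1]$, does not change them either. Up to sign, the degree is therefore that of $(s,a)\mapsto(h(s,d(y)),-a)$. This is $\pm1$ by Lemma \ref{index}.
\epf

\section{Leaders}\label{lead}

Let $\scr S_i(\delta)$ be the set of generators $a\in\fg$ such that
\[
F_i(z_i(y),\xi_i,d_i)=a\cdot(y_i,\xi_i)
\]
for some $\xi_i$ and $d_i$ with $\|\xi_i-\bar\xi_i\|\le\delta$ and $\|d_i-d_i(y)\|_\infty\le\delta$. These are the rigid motions which agent $i$ can be led to join by errors of size $\delta$. The set depends only on the agent's own law, position and view. If the agent and its view are displaced by an element of $\fG$, the set changes by a linear automorphism of $\fg$.

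The pairs $(\xi_i,d_i)$ can be chosen independently. Hence $\bigcap_i\scr S_i(\delta)$ is exactly the set of generators of steady motions through the position $y$ for which the mismatch and the internal errors are at most $\delta$.

Call agent $i$ a \emph{$\delta$-leader} if $\scr S_i(\delta)$ is not a neighborhood of $0$. Say that a set $\scr I\subset\mathbf n$ \emph{$\delta$-blocks} if some neighborhood of $0$ contains no nonzero point of $\bigcap_{i\in\scr I}\scr S_i(\delta)$. The empty set does not $\delta$-block. Both properties persist when $\delta$ decreases. An agent is a \emph{leader}, and a set \emph{blocks}, if the corresponding property holds for some $\delta>0$. A leader is thus an agent which refuses some arbitrarily slow rigid motions. It need not be stationary or ignore its neighbors.

\subsection{The Leaders of a Robust Design}

\begin{theorem}\label{leaders}
Suppose a design stabilizes $y$ and is robust at $y$, and let $\Lambda$ be its set of leaders.
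\begin{enumerate}
\item A set of agents blocks if and only if it contains $\Lambda$.
\item $1\le|\Lambda|\le\kappa$.
\item If the leaders are memoryless, then $|\Lambda|\ge k$.
\end{enumerate}
\end{theorem}

That a robust design has a leader is immediate from the definitions. The content of the theorem is that stability leaves no room for a spare one. We prove this at a fixed scale.

\begin{proposition}\label{core}
Suppose a design holds $y$ to within $\delta$ and that $\mathbf n$ $\delta$-blocks. Let $\Lambda_\delta$ be the set of $\delta$-leaders. Then a set $\delta$-blocks if and only if it contains $\Lambda_\delta$, and $1\le|\Lambda_\delta|\le\kappa$.
\end{proposition}

We use singular homology with coefficients in $\mathbb Z_2$, and write $(X,A)\times(Y,B)$ for the pair $(X\times Y,\ A\times Y\cup X\times B)$. The cross product is natural for maps of pairs. When $A$ and $B$ are open it is an isomorphism from $H_*(X,A)\otimes H_*(Y,B)$ onto the homology of the product pair. This is the K\"unneth theorem \cite[\S5.3]{spanier}.

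\pf{Proposition \ref{core}}
Write $\scr S_i=\scr S_i(\delta)$. For $i\notin\Lambda_\delta$ this is a neighborhood of $0$. Since $\mathbf n$ $\delta$-blocks, so does $\Lambda_\delta$, and so does every set containing it. In particular $\Lambda_\delta$ is not empty.

For the remaining assertions, we give each agent its own copy of the generator. Define
\[
\Theta(s,a_1,\dots,a_n)=\big(\Psi_1(s,a_1),\dots,\Psi_n(s,a_n)\big).
\]
By Proposition \ref{degree}, $\Theta(s,0,\dots,0)\ne0$ for $s$ in the compact set $\partial\scr K$. We can therefore choose an open ball $\scr D\subset\fg$ centered at $0$ so small that $\Theta$ has no zero on $\partial\scr K\times\scr D^n$. We also take it so small that $\scr D\cap\bigcap_{i\in\scr I}\scr S_i\subset\{0\}$ for every $\delta$-blocking set $\scr I$. Put
\[
\scr O_i=\{a\in\scr D:\ \Psi_i(s,a)\ne0\text{ for all }s\in\scr K\}.
\]
This set is open because $\scr K$ is compact. On $\scr K$ we have $|d_{ij}(y-\sigma)-d_{ij}(y)|\le\|\sigma_i-\sigma_j\|\le2\epsilon\le\delta$. Thus $\Psi_i(s,a)=0$ implies $a\in\scr S_i$, which means that $\scr O_i\supset\scr D\setminus\scr S_i$. Consequently
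\begin{align}
\scr O_j&\ne\emptyset&&\text{if }j\in\Lambda_\delta,\label{nonempty}\\
\textstyle\bigcup_{i\in\scr I}\scr O_i&\supset\scr D\setminus0&&\text{if $\scr I$ $\delta$-blocks.}\label{cover}
\end{align}

Let $\scr O$ be the set of $(a_1,\dots,a_n)\in\scr D^n$ such that $a_i\in\scr O_i$ for at least one $i$. Then $(\scr D^n,\scr O)=\prod_i(\scr D,\scr O_i)$. By (\ref{cover}) with $\scr I=\mathbf n$, the diagonal $\Delta(a)=(a,\dots,a)$ is a map of pairs
\[
\Delta:(\scr D,\scr D\setminus0)\to(\scr D^n,\scr O).
\]
Moreover $\Psi$ factors as
\[
(\scr K,\partial\scr K)\times(\scr D,\scr D\setminus0)
\xrightarrow{\ \mathrm{id}\times\Delta\ }
(\scr K,\partial\scr K)\times(\scr D^n,\scr O)
\xrightarrow{\ \Theta\ }(\R^M,\R^M\setminus0).
\]
Here $\Theta$ is a map of pairs by the choice of $\scr D$ and the definition of $\scr O$. Let $[\scr K]$ and $[\scr D]$ be the fundamental classes of the two pairs on the left. Since $\Psi$ has odd degree,
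$\Theta_*([\scr K]\times\Delta_*[\scr D])=\Psi_*([\scr K]\times[\scr D])\ne0$. Therefore
\begin{equation}\label{diag}
\Delta_*[\scr D]\ne0\quad\text{in}\quad
H_\kappa(\scr D^n,\scr O)\cong\bigoplus_{r_1+\dots+r_n=\kappa}\ \bigotimes_{i}H_{r_i}(\scr D,\scr O_i).
\end{equation}

The ball $\scr D$ is path connected, so (\ref{nonempty}) gives $H_0(\scr D,\scr O_j)=0$ for $j\in\Lambda_\delta$. A nonzero summand in (\ref{diag}) thus has $r_j\ge1$ for each such $j$. This proves that $|\Lambda_\delta|\le\kappa$.

Finally, suppose that $\scr I$ $\delta$-blocks and that some $j\in\Lambda_\delta$ is not in $\scr I$. Pick $b\in\scr O_j$. Deform $\Delta$ by replacing its $j$th entry with $(1-t)a+tb$, $t\in[0,1]$. The entries indexed by $\scr I$ are unchanged, so by (\ref{cover}) the set $\scr D\setminus0$ is mapped into $\scr O$ throughout. At $t=1$ the whole of $\scr D$ is mapped into $\scr O$. Hence $\Delta_*=0$, which contradicts (\ref{diag}). Thus $\scr I\supset\Lambda_\delta$.
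\epf

\pf{Theorem \ref{leaders}}
For all sufficiently small $\delta$, the $\delta$-leaders are the leaders and the $\delta$-blocking sets are the blocking sets. For small $\delta$, robustness gives $\bigcap_i\scr S_i(\delta)=\{0\}$. Statements 1 and 2 now follow from Lemma \ref{hold} and Proposition \ref{core}. If $|\Lambda|<k$, then by (R1) some $a\ne0$ vanishes at all $y_i$, $i\in\Lambda$. For a memoryless leader, $F_i(z_i(y),d_i(y))=0$ shows that $\scr S_i(\delta)$ contains every multiple of $a$. So $\Lambda$ could not block, and statement 3 follows.
\epf

\noindent{\bf Triangle Example Continued:}
Near $0$, $\scr S_i(\delta)$ is the plane of generators whose velocity at $y_i$ is parallel to $y_{i+1}-y_i$. All three agents are therefore leaders. No nonzero translation lies in all three planes. The center of a rotation in all three would lie, for each $i$, on the perpendicular to $y_{i+1}-y_i$ through $y_i$. By symmetry it would be the centroid, which is on none of these lines. The planes thus meet only at $0$. The same is true for nearby triangles, so the design is robust.

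No other regular polygon admits a design of this kind. Suppose the agents at its vertices have the same law, and views which are rotations of one another. Then all of them are leaders or none is. In the plane $\kappa=3$, so for $n\ge4$ the design cannot be both stabilizing and robust, even if the law was made for that polygon alone.

\subsection{Appointing Leaders}

The bounds $k$ and $\kappa$ are both attained. In fact, for memoryless agents in general position, Theorem \ref{leaders} gives the only restrictions on the set of leaders. The construction uses the standard device of pinning a framework just enough to remove its rigid motions.

\begin{theorem}\label{appoint}
Let $\{\G,y\}$ be a formation. Let $\Lambda\subset\mathbf n$ satisfy $k\le|\Lambda|\le\kappa$, and suppose any $k$ of the points $y_i$, $i\in\Lambda$, are affinely independent. Then there is a memoryless polynomial design which stabilizes $y$, is robust at $y$, and has $\Lambda$ as its set of leaders. The agents outside $\Lambda$ use the gradient law (\ref{grad}).
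\end{theorem}

\pf{Theorem \ref{appoint}}
For $i\in\Lambda$ let $V_i\subset\fg^*$ be the $k$-dimensional space of functionals $a\mapsto c'(a\cdot y_i)$, $c\in\R^k$. By (R1), any $k$ of these spaces span $\fg^*$. Hence any $r$ of them span a space of dimension at least $r$. By Rado's theorem \cite{rado}, this condition allows us to choose one functional from each $V_i$ so that the chosen functionals are independent. Extend them to a basis of $\fg^*$ by elements of $\bigcup_iV_i$.

Let $W_i\subset\R^k$ be the orthogonal complement of the vectors $c$ chosen at $i$, with $W_i=\R^k$ for $i\notin\Lambda$. Then $W=\prod_iW_i$ is a complement of $\fg\cdot y$ in $\R^{kn}$. Let $\Pi_i$ and $\Pi$ be the orthogonal projections on $W_i$ and $W$.

For $i\in\Lambda$, use (R2) to select $k$ independent entries of $z_i(y)$. Let $A_i(z_i)$ be the matrix which maps them to the corresponding entries of $z_i$. Then $A_i(Qz_i)=QA_i(z_i)$ and $A_i(z_i(y))=I$. Put $A_i=I$ for $i\notin\Lambda$. With $u_i$ as in (\ref{grad}), the equations
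\[
\dot x_i=A_i\Pi_iA_i'u_i
\]
define a design. Its velocity always lies in $\prod_iA_iW_i$, and for $x$ near $y$ this space meets $\fg\cdot x$ only at $0$. So the design is robust.

Each $\tilde y$ is an equilibrium when $d=d(\tilde y)$. Let $R=R(y)$ and let $P$ be the orthogonal projection on $\Sigma=\im R'$. The Jacobian of the shape system at the target is $-2(P\Pi|_\Sigma)(R'R|_\Sigma)$. Both factors in parentheses are symmetric and positive definite, the first because $W^\perp\cap\Sigma=0$. The Jacobian is therefore Hurwitz. A quadratic Lyapunov function for it gives a common basin for all nearby targets, so the design stabilizes $y$.

If $i\in\Lambda$, then $\scr S_i(\delta)$ lies in the proper subspace $\{a:a\cdot y_i\in W_i\}$, so $i$ is a leader. If $i\notin\Lambda$, then by (R2) the map $d_i\mapsto u_i$ is a submersion at $x=y$, $d_i=d_i(y)$, so $i$ is not.
\epf

\section{Analysis of Protocols}\label{prot}

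We now show that a protocol cannot make the appointment described in Theorem \ref{appoint} and still stabilize all formations.

\subsection{Continuous Protocols}

Given a marked formation $\{\G,y\}$ and an integer $N\ge1$, build a marked formation $\{\G^N,y^N\}$ as follows. For each $i\in\mathbf n$ place $N$ agents, called \emph{replicas} of $i$, at $y_i$. Give each replica its own new neighbors at the points $y_j$, $j\in\scr N_i$, with the label, orientations and ordering which $i$ has in $\G$. Add a complete graph on $k+1$ affinely independent points distinct from the $y_i$, and join every new neighbor to all of these points. Complete the marking in any fixed way.

This framework is infinitesimally rigid. Indeed, after a rigid motion is subtracted, an element of the kernel of its rigidity matrix vanishes on the simplex. It then vanishes at the new neighbors, and by (R2) at the replicas. Under any protocol, a replica of $i$ has the same law, position and view as $i$, and hence the same sets $\scr S_i(\delta)$. The following is the main result of this paper.

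\begin{theorem}\label{main}
Let $\{\G,y\}$ be any marked formation. If a protocol holds $\{\G^2,y^2\}$ to within $\delta$, then on $\G$ it has a nonstationary steady motion through the position $y$, with $\|d-d(y)\|_\infty\le\delta$ and $\|\xi_i-\bar\xi_i\|\le\delta$ for all $i$. In particular, a protocol which stabilizes every marked formation is robust at none.
\end{theorem}

\pf{Theorem \ref{main}}
Suppose there is no such motion. Then $\mathbf n$ $\delta$-blocks in $\{\G,y\}$, so some agent $j$ is a $\delta$-leader. In $\{\G^2,y^2\}$, the set of first replicas therefore $\delta$-blocks, and so does the set of all agents. But the second replica of $j$ is a $\delta$-leader outside the set of first replicas. This contradicts Proposition \ref{core}. The last statement follows from Lemma \ref{hold} on letting $\delta\to0$.
\epf

The formation $\{\G^2,y^2\}$ does not depend on the protocol. Theorem \ref{main} thus limits what a dead zone, or any similar device, can achieve: the mismatch tolerated at $y$ is no larger than the accuracy with which $y^2$ is held.

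The formation $y^2$ has coincident agents and redundant edges. One might hope to escape by asking a protocol to stabilize only generic targets, or only minimally rigid ones. The next theorem rules this out for formations with at least five agents in the plane, or nine in space.

\begin{theorem}\label{generic}
Suppose a protocol stabilizes, and is robust at, one marked formation $\{\G,y\}$ with $n\ge\kappa+k$. Then there is a marked graph with $2n$ vertices, and a nonempty open set of formations on it, none of which the protocol stabilizes. These formations are minimally rigid if $\{\G,y\}$ is.
\end{theorem}

\pf{Theorem \ref{generic}}
The hypotheses hold at all targets near $y$. Choose a nonempty open set of such targets in which any $k+1$ points are affinely independent. Each of them has a set of leaders, and there are finitely many possibilities for that set. A finite union of nowhere dense sets is nowhere dense. Hence there is one set $\Lambda$ which is the set of leaders on a dense subset $\scr Y_\Lambda$ of some smaller nonempty open set $\scr Y$. By Theorem \ref{leaders}, $1\le|\Lambda|\le\kappa$. So there is a set $\scr J$ of $k$ agents disjoint from $\Lambda$.

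Take two marked copies of $\G$, and write $i^*$ for the second copy of $i$. Fix $\hat y\in\scr Y$ and a translation $\gamma$ which is not parallel to the hyperplane through the points $\hat y_i$, $i\in\scr J$. Place the copies at $\hat y$ and $\gamma\hat y$. If the first copy is held still and the second moves with generator $a$, an edge $(i,j^*)$ imposes the linear condition
\[
(\gamma\hat y_j-\hat y_i)'(a\cdot\gamma\hat y_j)=0 .
\]
For fixed $j\in\scr J$, the vectors $\gamma\hat y_j-\hat y_i$, $i\in\scr J$, span $\R^k$. The $k^2$ conditions with $i,j\in\scr J$ therefore make $a$ vanish at $k$ affinely independent points, and so force $a=0$. Some $\kappa$ of them already do so. Add the corresponding $\kappa$ edges, and extend the marking in any way.

The joined framework is infinitesimally rigid at $(\hat y,\gamma\hat y)$, and hence on an open neighborhood $\scr V\subset\scr Y\times\gamma\scr Y$ of this point. If $\G$ has $kn-\kappa$ edges, the joined graph has $2kn-\kappa$.

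Consider a target in $\scr V\cap(\scr Y_\Lambda\times\gamma\scr Y_\Lambda)$. No new edge touches either copy of $\Lambda$, so these agents keep their laws and views. The first copy of $\Lambda$ still blocks, and the members of the second copy are still leaders. By Lemma \ref{hold} and Proposition \ref{core}, the protocol does not stabilize this target. Such targets are dense in $\scr V$, and the stabilized targets form an open set. Hence no target in $\scr V$ is stabilized.
\epf

The proof uses nothing about the laws of the non-leaders in the joined formation. It therefore also applies if an agent's law may depend on the whole marked graph within $r$ hops of it, provided that any $\kappa$ balls of radius $r$ in $\G$ miss at least $k$ vertices. One simply takes $\scr J$ outside the balls about the leaders.

\subsection{Differentiable Protocols}

Theorem \ref{main} produces particular mismatches and initial states. With differentiability, the motion is both attracting and typical. Say that a design \emph{exponentially stabilizes} $y$ if all $F_i$ and $\eta_i$ are $C^1$, if $F(\bar w(\tilde y),d(\tilde y))=0$ for all $\tilde y$ near $y$, and if $\partial h/\partial s$ is Hurwitz at $(\bar s,d(y))$. By the implicit function theorem, for $d$ near $d(y)$ the shape system then has an exponentially stable equilibrium $s(d)$ which is $C^1$ in $d$. Write
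\[
a(d)=(\Omega(d),v(d))=\alpha(s(d),d)
\]
for the generator of the corresponding steady motion.

\begin{theorem}\label{smooth}
Suppose a protocol exponentially stabilizes every marked formation, and let $\{\G,y\}$ be any one of them. There are neighborhoods $\scr M$ of $d(y)$ and $\scr U$ of $\bar w(y)$ for which the following are true.
\begin{enumerate}
\item For $d\in\scr M$, every solution starting in $\scr U$ converges exponentially fast to a steady motion $\beta e^{ta(d)}w_{s(d)}$ with $\beta\in\fG$.
\item The map $a:\scr M\to\fg$ is a submersion. In particular, $\Omega(d)\ne0$ except on a $C^1$ submanifold of codimension $k(k-1)/2$.
\end{enumerate}
\end{theorem}

In the plane this says that, for almost every small mismatch, the agents end up circling a common center at constant angular speed. To prove it, let $L_i$ be the Jacobian of $F_i$ with respect to $(\xi_i,d_i)$ at the target, and let $\ell_i$ be the codimension of its image in $\R^{k+p_i}$. The next lemma extends the rank test of \cite{gdm26} to dynamic laws.

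\begin{lemma}\label{rank}
If a design exponentially stabilizes $y$, then the derivative of $a$ at $d(y)$ has rank $\kappa-\sum_i\ell_i$.
\end{lemma}
This lemma is proved in the appendix.

\pf{Theorem \ref{smooth}}
A replica of $i$ has the same matrix $L_i$ as $i$. A rank is nonnegative, so Lemma \ref{rank} applied to $\{\G^{\kappa+1},y^{\kappa+1}\}$ gives $(\kappa+1)\ell_i\le\kappa$. Thus every $\ell_i$ is zero. Lemma \ref{rank} applied to $\{\G,y\}$ now gives statement 2 for $\scr M$ small enough.

For $\scr M$ and $\scr U$ small enough, $s(t)\to s(d)$ exponentially fast, and hence $\alpha(s(t),d)\to a(d)$ exponentially fast. Represent $\fG$ by $(k+1)\times(k+1)$ matrices, and put $B(t)=\gamma(t)e^{-ta(d)}$. By (\ref{red}),
\[
\dot B=B\,e^{ta(d)}\big(\alpha(s(t),d)-a(d)\big)e^{-ta(d)} .
\]
The matrices $e^{\pm ta(d)}$ grow at most linearly, so the coefficient of $B$ decays exponentially. It follows that $B(t)$ converges exponentially fast to some $\beta\in\fG$. Since $w(t)=B(t)e^{ta(d)}w_{s(t)}$, statement 1 is true.
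\epf

\subsection{Undirected Laws of Arbitrary Form}

Laws with delays, discontinuities or clocks are not of the form (\ref{agent}). Something can still be said about them if they ignore edge orientations and must also work on flexible frameworks.

Whatever its dynamics, a frame-independent rule without communication has a \emph{rest relation} $\scr Z$. This is the set of triples, consisting of a label, a view and a list of target distances, at which an agent can stay motionless forever. It is invariant under rotations of the view. On a labeled graph with ordered neighbors, call $x$ a \emph{standstill for $d$} if every agent's triple lies in $\scr Z$.

Call $\scr Z$ \emph{exact} if the following holds on every such graph, at every $y$ for which $R(y)$ has independent rows, whether or not $y$ is rigid. If $(x,d)$ is close enough to $(y,d(y))$, if $d_{ij}=d_{ji}$ on all edges, and if $x$ is a standstill for $d$, then $d(x)=d$. The gradient law is exact, with or without delays.

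\begin{theorem}\label{mirror}
Let $\scr Z$ be an exact rest relation and let $\{\G,y\}$ be a minimally rigid formation. There is a neighborhood of $(y,d(y))$ in which, whenever $d_{ij}\ne d_{ji}$ on exactly one edge, no $x$ is a standstill for $d$.
\end{theorem}

\pf{Theorem \ref{mirror}}
Let $x$ be a standstill for $d$, and suppose the agents agree on every edge except perhaps $(i,j)$. Let $\gamma_x\in\fG$ be a half-turn which exchanges $x_i$ and $x_j$. It can be chosen continuously for $x$ near $y$. Take two copies of $\G$ with the edge $(i,j)$ deleted, and place them at $x$ and $\gamma_xx$. Add the edge $(i,i^*)$, which at both ends takes the place that $(i,j)$ had in agent $i$'s list. Add $(j,j^*)$ in the same way. Give each agent its original label and target distances.

Every view in the first copy is unchanged, and every view in the second is a rotation of the original. So $(x,\gamma_xx)$ is a standstill. Moreover all neighbors now agree, since both ends of $(i,i^*)$ use $d_{ij}$ and both ends of $(j,j^*)$ use $d_{ji}$.

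We claim that the new rigidity matrix has independent rows at $(y,\gamma_yy)$. Take a vanishing combination of its rows, with coefficients $c_i$ and $c_j$ on the two new edges. Summing the column blocks of the first copy gives $(c_i-c_j)(y_i-y_j)=0$, so $c_i=c_j$. On those columns the combination is then a vanishing combination of the rows of $R(y)$, with coefficient $c_i$ on $(i,j)$. Hence $c_i$, $c_j$ and all coefficients in the first copy are zero. The coefficients in the second copy vanish for the same reason, and the claim is true.

If $(x,d)$ is close enough to $(y,d(y))$, exactness now gives $d_{ij}=\|x_i-x_j\|=d_{ji}$.
\epf

\section{Concluding Remarks}

Among continuous, time-invariant, finite-dimensional laws without communication or a preferred frame, the fragility found in \cite{mou} is shared by every protocol which stabilizes all rigid formations. It can be removed from any one formation by changing the laws of only $k$ agents. But every robust stabilizing design has such a small distinguished set, and choosing it is a global decision.

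The limits of these results should be kept in mind. Theorems \ref{leaders} and \ref{main}--\ref{smooth} assume that the internal states are attracted to their rest values, or at least to within $\delta$ of them. They therefore do not cover adaptive laws whose parameters can freeze at arbitrary values, or unicycles whose final headings are free. Laws with delays, discontinuities or explicit time dependence are covered only by Theorem \ref{mirror}. Also, for laws which are merely continuous, we have not shown that the motion in Theorem \ref{main} is attracting. If the laws are locally Lipschitz, continuous dependence does show that any given travel distance is exceeded on an open set of small mismatches and initial errors. Whether a continuous stabilizing protocol can come to rest from almost every initial state, by breaking the symmetry among the agents dynamically, remains open.

Finally, the proof of Proposition \ref{core} uses only a symmetry group, data held privately by each agent, and a map of odd degree. We expect it to apply to other distributed problems with shared data, such as clock and attitude synchronization, with $\kappa$ replaced by the dimension of the relevant group.

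\section{Appendix}

\pf{Lemma \ref{hold}}
When $d=d(y)$, the point $\bar s$ is an asymptotically stable equilibrium of the shape system. Let $\scr Y$ and $\scr U$ be as in the definition of stabilization. Take $\delta$ so small that, for every $\epsilon\le\delta/2$, we have $\epsilon<\epsilon_0$, the states $w_s$ with $s\in\scr K$ lie in $\scr U$, and all solutions starting in $\scr K$ stay in a compact subset of the domain of $h$. Then take $\epsilon$ so small that $y+\tau\in\scr Y$ and $\|\eta_i(z_i(y+\tau))-\bar\xi_i\|<\delta$ whenever $\|\tau\|\le\epsilon$.

By stability, there is an open neighborhood $\scr V$ of $\bar s$ from which solutions never leave the interior of $\scr K$. There is a time $T>0$ by which every solution from $\scr K$ has entered $\scr V$. Otherwise the Arzel\`a--Ascoli theorem would give a solution from $\scr K$ which never enters $\scr V$, and so does not converge to $\bar s$. Thus (H1) holds.

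Now let $h(s,d(y+\tau))=0$ as in (H2). The steady motion through $w_s$ keeps a constant distance from $\fG\bar w(y+\tau)$, because $\fG$ acts by isometries. It also converges to that orbit. Hence $w_s$ lies on the orbit, and uniqueness of the expression $\gamma w_s$ gives $w_s=\bar w(y+\tau)$. So $\sigma=\tau$ and $\xi_i=\eta_i(z_i(y+\tau))$. Since $F$ vanishes at this state, so does $\alpha$. Thus (H2) holds.
\epf

\pf{Lemma \ref{index}}
Write $h$ for $h(\cdot,d(y))$. A zero on $\partial\scr K$ would give a constant solution violating (H1).

Suppose first that $h$ is smooth, with flow $\varphi_t$. If $s\in\partial\scr K$ and $0<t\le T$, then $\varphi_t(s)\ne s$. Otherwise the solution would return to $s$ at a multiple of $t$ lying in $[T,2T]$. Thus $(\varphi_t(s)-s)/t$, extended by $h(s)$ at $t=0$, is a homotopy with no zeros on $\partial\scr K$. Let $s_0$ be an interior point of $\scr K$. Since $\varphi_T(s)$ is interior and $\scr K$ is convex, $(1-\theta)\varphi_T(s)+\theta s_0-s$ has no zeros on $\partial\scr K$ for $\theta\in[0,1]$. So $h$ has the same degree as $s\mapsto s_0-s$, namely $\pm1$.

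In general, take smooth fields $h_j$ converging to $h$ uniformly on compact sets. By Kamke's convergence theorem \cite[Ch.~II, Theorem 3.2]{hartman}, any sequence of maximal solutions of the equations $\dot s=h_j(s)$ starting in $\scr K$ has a subsequence which converges to a maximal solution of $\dot s=h(s)$, uniformly on compact subintervals of the latter's domain. That domain contains $[0,2T]$. It follows that $h_j$ satisfies (H1) for all large $j$. For large $j$ the degrees of $h_j$ and $h$ also agree.
\epf

\pf{Lemma \ref{rank}}
All derivatives are taken at $\bar w=\bar w(y)$ and $d=d(y)$. Let $J=\partial F/\partial x$ and let $L=\mathrm{diagonal}\{L_1,\dots,L_n\}$. Differentiating the identity $F(\bar w(\tilde y),d(\tilde y))=0$ with respect to $\tilde y$ gives
\begin{equation}\label{JL}
\im J\subset\im L .
\end{equation}
The linearization of $F(w_s,d)-a\cdot w_s=0$ at the target is
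\begin{equation}\label{lin}
J\hat\sigma+L(\hat\xi,\hat d)-\hat a\cdot\bar w=0,\qquad\hat\sigma\in\Sigma .
\end{equation}
By (\ref{factor}) and the nonsingularity of $\partial h/\partial s$, the left side with $\hat d=0$ is an invertible function of $(\hat\sigma,\hat\xi,\hat a)$ onto $\R^M$. Together with (\ref{JL}), this shows that the map $\pi:\fg\to\R^M/\im L$ which sends $\hat a$ to the class of $\hat a\cdot\bar w$ is onto. Hence $\dim\ker\pi=\kappa-\sum_i\ell_i$.

The image of the derivative of $a$ consists of those $\hat a$ for which (\ref{lin}) has a solution. By (\ref{JL}), each of these lies in $\ker\pi$. Conversely, if $\hat a\in\ker\pi$, then (\ref{lin}) has a solution with $\hat\sigma=0$. The image is therefore $\ker\pi$.
\epf

\begin{thebibliography}{99}
\bibitem{krick} L. Krick, M. E. Broucke, and B. A. Francis. Stabilisation of infinitesimally rigid formations of multi-robot networks. \emph{International Journal of Control}, 82(3), 2009.
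\bibitem{mou} S. Mou, A. S. Morse, M. A. Belabbas, Z. Sun, and B. D. O. Anderson. Undirected rigid formations are problematic. arXiv:1503.00812, 2015.
\bibitem{sun} Z. Sun, S. Mou, B. D. O. Anderson, and A. S. Morse. Rigid motions of 3-D undirected formations with mismatch between desired distances. \emph{IEEE Transactions on Automatic Control}, 62(8), 2017.
\bibitem{taming} H. Garc\'{\i}a de Marina, B. Jayawardhana, and M. Cao. Taming mismatches in inter-agent distances for the formation-motion control of second-order agents. arXiv:1604.02943, 2016.
\bibitem{toward} S. Mou, A. S. Morse, and B. D. O. Anderson. Toward robust control of minimally rigid undirected formations. In \emph{Proc. IEEE Conference on Decision and Control}, 2014.
\bibitem{gdm15} H. Garc\'{\i}a de Marina, M. Cao, and B. Jayawardhana. Controlling rigid formations of mobile agents under inconsistent measurements. \emph{IEEE Transactions on Robotics}, 31(1), 2015.
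\bibitem{gdm26} H. Garc\'{\i}a de Marina. A geometric theory of inconsistent measurements in distributed formation control. arXiv:2612.32482, 2026.
\bibitem{hendrickx} J. M. Hendrickx, B. D. O. Anderson, J.-C. Delvenne, and V. D. Blondel. Directed graphs for the analysis of rigidity and persistence in autonomous agent systems. \emph{International Journal of Robust and Nonlinear Control}, 17, 2007.
\bibitem{yu} C. Yu, B. D. O. Anderson, S. Dasgupta, and B. Fidan. Control of minimally persistent formations in the plane. \emph{SIAM Journal on Control and Optimization}, 48(1), 2009.
\bibitem{kz} M. A. Krasnosel'ski\u{\i} and P. P. Zabre\u{\i}ko. \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.
\bibitem{brockett} R. W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{coron} J.-M. Coron. A necessary condition for feedback stabilization. \emph{Systems \& Control Letters}, 14(3), 1990.
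\bibitem{angluin} D. Angluin. Local and global properties in networks of processors. In \emph{Proc. ACM Symposium on Theory of Computing}, 1980.
\bibitem{belabbas} M.-A. Belabbas. Decentralized formation control Part II: Algebraic aspects of information flow and singularities. arXiv:1101.2421, 2011.
\bibitem{barkai} G. Barkai, L. Mirkin, and D. Zelazo. On the internal stability of diffusively coupled multi-agent systems and the dangers of cancel culture. \emph{Automatica}, 155:111158, 2023.
\bibitem{asimow} L. Asimow and B. Roth. The rigidity of graphs, II. \emph{Journal of Mathematical Analysis and Applications}, 68, 1979.
\bibitem{spanier} E. H. Spanier. \emph{Algebraic Topology}. McGraw-Hill, 1966.
\bibitem{rado} R. Rado. A theorem on independence relations. \emph{Quarterly Journal of Mathematics}, 13, 1942.
\bibitem{hartman} P. Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.
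\end{thebibliography}

\end{document}
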